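# On the Signaling Cost of Hierarchical Secure Aggregation with Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-round hierarchical secure aggregation with $U$ relays and $V$ users per relay, the server broadcasts the list of surviving users between the rounds. This takes up to about $UV$ bits. We ask how short the broadcast can be under zero-error recovery and perfect security, when the message rates stay essentially unchanged.

Let $U$ be fixed and $V\to\infty$, with $o(V)$ colluding users and up to a constant fraction $\delta$ of each cluster dropping out. Let the input field have characteristic $p\le 2^{o(V)}$. We show that the shortest broadcast equals, up to $o(V)$ bits, the logarithm of the size of the smallest sumset of $U$ Hamming balls over $\mathbb F_p$, each taken in its own basis. For $p>V$ this holds at exactly the message rates of the scheme of Li, Zhao, Zhang and Caire. For smaller $p$ we allow the first-round user rate to grow by $O(1/V)$.

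For $p>V$ and $\delta\ge 1/2$, the answer is $V\log_2(U+1)+o(V)$ bits. For $p>V$ and $\delta<1/2$, we determine it within $1.45V+o(V)$ bits. For $p=2$ and every $\delta$, it is $Vh(\min\{U\delta,1/2\})+o(V)$, where $h$ is the binary entropy function. The converse covers nonlinear schemes and arbitrary relay rates.

## I. Introduction

Secure aggregation lets a server learn the sum of many users' inputs and nothing else [2]. When users may drop out, the standard information-theoretic protocols take two rounds [3], [4]. Users first upload masked inputs. The server then announces who survived, and the survivors help it remove the sum of their masks.

Li, Zhao, Zhang and Caire [1] brought this problem to a hierarchical network. Each of $U$ relays serves a cluster of $V$ users. At least $U_0$ relays survive, each with at least $V_0$ users, and up to $T$ users collude with the server or with one relay. Their protocol has an explicit *signaling phase*, in which the server broadcasts the set of surviving users. They justify it on the ground that a user cannot form its second message without the survivors' identities [1, Fig. 1].

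The length of this broadcast does not grow with the input length, so it appears in none of the rates. It does grow with the network. Every user downloads a list whose length is proportional to $UV$, and then uploads a message that is only a fraction $1/(U_0V_0-T)$ of an input. This suggests a question.

> How many bits must the server broadcast between the two rounds?

We show that the list can be compressed, and that the relays are what make this possible. The server sees only one masked sum per cluster, and each relay sees only its own cluster. Masks can therefore be largely reused across clusters. Many survivor sets then have the same total mask, and the users need not distinguish them.

Earlier work on dropouts [1], [3], [4], [6], [7] optimizes message and key sizes. To our knowledge, the minimum length of the survivor announcement has not been studied. Our schemes share masks linearly, as in LightSecAgg [4] and in [1], using ramp secret sharing [8]. Linearly dependent masks across clusters were used by Zhang et al. [5] to save randomness in the absence of dropouts. The expander matrices that we use against collusion are standard in coding and sparse recovery [9], [10].

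Our answer leads to a question in additive combinatorics. Lev, Muzychuk and Pinchasi [11] showed that in characteristic zero, a union of $U$ bases of a $V$-dimensional space has at least $(U+1)^V$ subset sums. This is closely related to the discrete Brunn–Minkowski inequality [12], [13]. We need a version in finite characteristic that limits the number of vectors taken from each basis. We prove one by a coordinatewise coupling in the style of Knothe [14]. In small characteristic we use theorems of Harper [15] and Keevash [16].

### A. Summary of Contributions

The asymptotic statements below assume fixed $U$, a constant dropout fraction $\delta$, $T=o(V)$ and $\log p=o(V)$.

- We reduce the minimum broadcast length, up to $o(V)$ bits, to a sumset problem. For $p>V$ the scheme keeps all four rates of [1]. For other $p$ it adds $1/(V_0-T)$ to the first-round user rate.
- We prove the matching converse for arbitrary schemes. It holds even if the broadcast depends on the first-round messages and the relays know the full survivor set.
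- For $p>V$ and $\delta\ge1/2$, the optimum is $V\log_2(U+1)+o(V)$ bits, against $UV+o(V)$ for the list. For $\delta<1/2$, our bounds differ by at most $V\log_2 e+o(V)$.
- At the slightly larger user rate, we find the optimum for $p=2$ and every $\delta$. Using [16], we also find it for every fixed $p$ when $U\ge2(p-1)\lceil1/\delta\rceil$. The signaling cost therefore depends on the characteristic of the field.

## II. Problem Statement

We use the model of [1], except that the broadcast is part of the design. Throughout,
$$2\le U_0\le U-1,\qquad 1\le V_0\le V-1,\qquad D\triangleq V-V_0 .$$
The cluster of Relay $u$ is $\mathcal M_u=\{u\}\times[V]$. We often write $i$ for a user $(u,v)$, and a set in a subscript denotes the corresponding collection of variables. Logarithms and entropies are in base 2.

User $i$ holds an input $W_i\in\mathbb F_q^L$, where $\mathbb F_q$ has characteristic $p$. The inputs are independent and uniform, each with entropy $\Lambda\triangleq L\log q$. User $i$ also holds a key $Z_i$ from a trusted dealer. The collection $Z$ of all keys is independent of the collection $W$ of all inputs.

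### A. Communication Protocol

**1) First round.** User $i$ sends its relay a function $X_i^{(1)}$ of $(W_i,Z_i)$. An arbitrary set $\mathcal V_u^{(1)}\subseteq\mathcal M_u$ of at least $V_0$ users survives in each cluster. Relay $u$ sends the server a function $Y_u^{(1)}$ of the messages of these users. An arbitrary set $\mathcal U^{(1)}$ of at least $U_0$ relays survives. The server learns the survivor set
$$\mathcal S=\bigcup_{u\in\mathcal U^{(1)}}\mathcal V_u^{(1)} .$$

**2) Signaling.** The server broadcasts one *signal* $\sigma$ to all surviving users. It is a function of $\mathcal S$ and $Y^{(1)}_{\mathcal U^{(1)}}$, with values in an alphabet of size at most $2^B$. The users receive nothing else. The protocol of [1] takes $\sigma=\mathcal S$.

**3) Second round.** Each user $i\in\mathcal S$ sends $X_i^{(2)}=\varphi_i(W_i,Z_i,\sigma)$. Arbitrary sets $\mathcal V_u^{(2)}\subseteq\mathcal V_u^{(1)}$ of at least $V_0$ users survive. Each Relay $u\in\mathcal U^{(1)}$ sends a function $Y_u^{(2)}$ of what it has received, and this function may depend on $\mathcal S$. An arbitrary set $\mathcal U^{(2)}\subseteq\mathcal U^{(1)}$ of at least $U_0$ relays survives.

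### B. Correctness and Security

The following conditions must hold for every choice of surviving sets, every relay $u$, and every set $\mathcal T$ of at most $T$ users.

*Correctness:*
$$H\Big(\sum_{i\in\mathcal S}W_i\ \Big|\ Y^{(1)}_{\mathcal U^{(1)}},Y^{(2)}_{\mathcal U^{(2)}}\Big)=0. \tag{1}$$

*Relay security:*
$$I\Big(X^{(1)}_{\mathcal M_u},\sigma,X^{(2)}_{\mathcal V_u^{(1)}};\,W\ \Big|\ W_{\mathcal T},Z_{\mathcal T}\Big)=0. \tag{2}$$

*Server security:*
$$I\Big(Y^{(1)}_{[U]},Y^{(2)}_{\mathcal U^{(1)}};\,W\ \Big|\ \sum_{i\in\mathcal S}W_i,\,W_{\mathcal T},Z_{\mathcal T}\Big)=0. \tag{3}$$

As in [1], the views in (2) and (3) include the delayed messages of parties that dropped out.

### C. Communication Rates and Signaling Cost

The rate tuple $\mathbf R=(R_X^{(1)},R_Y^{(1)},R_X^{(2)},R_Y^{(2)})$ lists the four message lengths, in symbols of $\mathbb F_q$, divided by $L$. The *signaling cost* $B^*(\mathbf R)$ is the least $B$ over all schemes, of any input length, that satisfy (1)–(3) with rates at most $\mathbf R$. It counts the broadcast only, and not the relays' reports to the server.

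Two rate tuples are of interest:
$$\mathbf R^0=\Big(1,\,1,\,\frac1{U_0V_0-T},\,\frac{V_0}{U_0V_0-T}\Big),\qquad
\mathbf R^+=\mathbf R^0+\Big(\frac1{V_0-T},0,0,0\Big).$$
The tuple $\mathbf R^0$ is that of the scheme in [1, Sec. IV-C]. By [1, Sec. V], its first three entries are optimal, and so is the fourth when $V_0$ divides $T$.

*Remark 1.* Our schemes need $T<(U_0-1)V_0$, which is narrower than the range $T<U_0V_0$ stated in [1]. This restriction is unavoidable. Suppose a relay colludes with $V_0$ users in each of $U_0-1$ other clusters. If only those users and its own survive, it can simulate the server and learn a sum, contrary to (2).

## III. Main Results

A *frame* is a family $(g_{u,v})_{u\in[U],v\in[V]}$ in a finite-dimensional $\mathbb F_p$-vector space such that $g_{u,1},\dots,g_{u,V}$ are linearly independent for each $u$. Its *dropout sumset* is
$$\Big\{\sum_{u\in[U]}\ \sum_{v\in\mathcal D_u}g_{u,v}\ :\ \mathcal D_u\subseteq[V],\ |\mathcal D_u|\le D\text{ for all }u\Big\}. \tag{4}$$
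Let $\Omega_p=\Omega_p(U,V,D)$ be the least size of (4) over all frames.

For $T<V$, put
$$t=T+1,\qquad b=48t,\qquad d=\lceil\log(V/t)\rceil+2,$$
$$\Gamma=db\log\big(e(1+V/b)\big)=O\big(t\log^2(2V/t)\big).$$

**Theorem 1.**

(a) If $p>V$ and $T<\min\{V,(U_0-1)V_0\}$, then $B^*(\mathbf R^0)\le\log\Omega_p+U(\Gamma+1)$.

(b) If $T<V_0$, then for every $p$, $B^*(\mathbf R^+)\le\log\Omega_p+U(\Gamma+1)$.

(c) Let $\varepsilon>0$. If $R_X^{(1)}\le1+\varepsilon$ and $R_X^{(2)}\log p\le\varepsilon^2$, then for every $T$ and all relay rates,
$$B^*(\mathbf R)\ge\log\Omega_p-(2U^3+1)\varepsilon V .$$

The *large-cluster regime* is the limit $V\to\infty$ with $U,U_0$ fixed and
$$D/V\to\delta\in(0,1),\qquad T=o(V),\qquad\log p=o(V).$$
In this regime $\Gamma=o(V)$, and part (c) applies to both $\mathbf R^0$ and $\mathbf R^+$ with $\varepsilon\to0$. Hence
$$B^*(\mathbf R^+)=\log\Omega_p+o(V),\qquad\text{and}\qquad B^*(\mathbf R^0)=\log\Omega_p+o(V)\ \text{ if }p>V. \tag{5}$$

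Let $h_U(\delta)$ be the largest entropy of a distribution on $\{0,\dots,U\}$ with mean at most $U\delta$.

**Theorem 2.** The following hold in the large-cluster regime.

(a) Let $p>V$ and $\mathbf R\in\{\mathbf R^0,\mathbf R^+\}$. If $\delta\ge1/2$, then
$$B^*(\mathbf R)=V\log(U+1)+o(V).$$
If $\delta<1/2$, then
$$V\log\Big(1+\frac{U\delta}{1-\delta}\Big)-o(V)\ \le\ B^*(\mathbf R)\ \le\ Vh_U(\delta)+o(V),$$
and the two coefficients of $V$ differ by at most $\log e$.

(b) If $p=2$, then $B^*(\mathbf R^+)=Vh(\min\{U\delta,1/2\})+o(V)$.

(c) If $p$ is fixed and $U\ge2(p-1)\lceil1/\delta\rceil$, then $B^*(\mathbf R^+)=V\log p+o(V)$.

Theorem 2(c) relies on the recent preprint [16]. No other result does.

We add four comments.

1) *Why a sumset appears.* Relay security forces the masks within a cluster to be independent. When second-round messages are short, the signal must essentially determine the total mask. The number of signals is thus the number of possible totals.

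2) *What is broadcast.* The upper bounds in Theorem 2 use the same basis in every cluster. Apart from $o(V)$ bits, the server announces for each $v$ how many clusters lost their $v$th user, modulo $p$. The full list costs $UVh(\min\{\delta,1/2\})+o(V)$ bits.

3) *The role of the field.* Take $\delta\ge1/2$ and the rate tuple $\mathbf R^+$. The cost is about $V$ bits in characteristic two, but about $V\log(U+1)$ bits when $p>V$. The latter case includes prime fields large enough to add the users' integers without overflow.

4) *The role of the relays.* Suppose the server saw all individual user messages, and $\sigma$ depended only on $\mathcal S$. Two survivor sets containing $[U]\times[V_0]$ could not share a signal, because the server could then decode both sums. At least $UD$ bits would be needed, which is linear in $U$.

## IV. Achievability Proof of Theorem 1

### A. Example: $U=3$, $V=2$, $U_0=2$, $V_0=1$, $T=0$

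Let $q=7$ and $L=2$. The dealer draws independent uniform vectors $K_1,K_2,J_1,J_2,J_3\in\mathbb F_7^2$. User $(u,v)$ receives the mask
$$N_{u,v}=K_v+J_u .$$
The six users have distinct points $\alpha_i\in\mathbb F_7$. For each of the five vectors $P$, User $i$ also receives the share $P(1)+\alpha_iP(2)$.

In the first round, users send $W_i+N_i$, and each relay adds what it receives. Let $n_v$ be the number of survivors with second index $v$, and let $m_u$ be the number of survivors in cluster $u$. The total mask is
$$n_1K_1+n_2K_2+m_1J_1+m_2J_2+m_3J_3 .$$
The server broadcasts only these counts. For instance, $\{(1,1),(2,2)\}$ and $\{(1,2),(2,1)\}$ produce the same signal. Each survivor returns its share of the total mask, and any two shares determine it.

*Security.* The masks within a cluster are independent. The total mask contains a nonzero multiple of some $J_j$ from another cluster, so it tells a relay nothing about them. At the server, each cluster sum is hidden by a nonzero multiple of its own $J_u$.

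The same design works for $T=0$ and $p>V$ in general. For $U=100$, $V=1000$ and $V_0=500$, it broadcasts at most $7{,}655$ bits, whereas the list takes more than $99{,}900$. With collusion, a single count per cluster is not enough, and we replace it by counts over several subsets of the cluster.

### B. General Scheme for $p>V$

Call $y\in\mathbb F_p^V$ *sparse* if it has at most $3t$ nonzero entries. Call it *simple* if, outside some set of at most $t$ coordinates, it equals $\gamma\mathbf 1_{\mathcal C}$ for some $\gamma\in\mathbb F_p$ and $\mathcal C\subseteq[V]$.

**Lemma 1.** For $t\le V$ there is a $db\times V$ zero-one matrix $A$ such that:

1. $A\mathbf 1_{\mathcal C}$ takes at most $2^\Gamma$ values as $\mathcal C$ ranges over subsets of $[V]$;
2. $Ay\ne0$ for every nonzero sparse $y$;
3. if $p>V$, then $Ay\neq0$ for every nonzero simple $y$.

*Proof.* Split the rows into $d$ layers of $b$ rows. Independently for each column and layer, place a single one in a uniformly random row.

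We claim that, with positive probability, every set of $s$ columns with $1\le s\le3t$ meets more than $ds/2$ rows. Expose the $ds$ choices for a given set one at a time. Each lands in an occupied row with probability at most $s/b$, and failure requires at least $ds/2$ such repeats. The set therefore fails with probability at most
$$2^{ds}(s/b)^{ds/2}=\big(s/(12t)\big)^{ds/2}.$$
Since $s/(12t)\le1/4$ and $2^{d-2}\ge V/t$, the total failure probability is at most
$$\sum_{s=1}^{3t}\Big[\frac{eV}{12t}\Big(\frac{s}{12t}\Big)^{d/2-1}\Big]^s\le\sum_{s\ge1}\Big(\frac e{12}\Big)^s<1 .$$
Fix a matrix with this expansion property.

Over the integers, each layer of $A\mathbf 1_{\mathcal C}$ consists of $b$ nonnegative numbers with sum at most $V$. This gives at most $\binom{V+b}{b}^d\le2^\Gamma$ values, which proves 1.

If $s$ columns meet more than $ds/2$ rows, then some row meets exactly one of them. Applying this to the support of $y$ proves 2.

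For 3, let $y$ equal $\gamma\mathbf 1_{\mathcal C}$ outside a set $\mathcal E$ with $|\mathcal E|\le t$. If $\gamma=0$ or $|\mathcal C\setminus\mathcal E|<2t$, then $y$ is sparse and 2 applies. Otherwise, $2t$ columns of $\mathcal C\setminus\mathcal E$ meet more than $dt$ rows, while $\mathcal E$ meets at most $dt$. Some row thus meets $\mathcal C$ and avoids $\mathcal E$. The corresponding entry of $Ay$ is $\gamma j$ with $1\le j\le V<p$, which is nonzero. ∎

We use $(k,T)$ *ramp sharing* [8] over an extension of $\mathbb F_q$ with at least $UV$ elements. A block of $k-T$ secret symbols forms the top coefficients of a polynomial of degree less than $k$. The lowest $T$ coefficients are fresh and uniform, and the shares are the values at distinct points. We take $L$ to be a multiple of the block lengths involved. The sharing is linear and has these properties:

- each share is a fraction $1/(k-T)$ of the secret, and any $k$ shares determine the secret;
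- any $T$ shares are independent of the secret;
- the secret and any $T$ shares determine all shares.

**Keys.** Take a frame in $\mathbb F_p^n$ that attains $\Omega_p$. For $y=(y_1,\dots,y_U)$ with $y_u\in\mathbb F_p^V$, define
$$\Phi(y)=\Big(\sum_{u,v}y_{u,v}g_{u,v},\ Ay_1,\dots,Ay_U\Big)\in\mathbb F_p^{\,n+Udb}.$$
The dealer draws an independent uniform $K_r\in\mathbb F_q^L$ for each coordinate $r$ of $\Phi$. Put
$$N(y)=\sum_r\Phi(y)_rK_r,\qquad N_i=N(e_i),$$
where $e_i$ is the unit vector of User $i$. The key $Z_i$ consists of $N_i$ and one $(U_0V_0,T)$ share of every $K_r$.

**Lemma 2.** Let $y^1,\dots,y^k\in\mathbb F_p^{UV}$ be linearly independent. Suppose every vector in their span is sparse on all clusters but at most one. Then $N(y^1),\dots,N(y^k)$ are independent and uniform. If $p>V$, the same holds with "simple" in place of "sparse".

*Proof.* Let $y$ lie in the span and satisfy $\Phi(y)=0$. By Lemma 1, $y$ vanishes outside one cluster $u$. Then $\sum_vy_{u,v}g_{u,v}=0$, so $y=0$. Thus $\Phi(y^1),\dots,\Phi(y^k)$ are linearly independent over $\mathbb F_p$, and hence over $\mathbb F_q$. ∎

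**First round.** The messages are
$$X_i^{(1)}=W_i+N_i,\qquad Y_u^{(1)}=\sum_{i\in\mathcal V_u^{(1)}}X_i^{(1)}.$$

**Signaling.** The server broadcasts
$$\sigma=\Big(\mathcal U^{(1)},\quad\sum_{u\in\mathcal U^{(1)}}\ \sum_{i\in\mathcal M_u\setminus\mathcal S}g_i,\quad\big(A\mathbf 1_{\mathcal S\cap\mathcal M_u}\big)_{u\in[U]}\Big).$$
The middle entry lies in the sumset (4), so $B\le U+\log\Omega_p+U\Gamma$. The signal determines $\Phi(\mathbf 1_{\mathcal S})$.

**Second round.** Each survivor combines its shares with the coefficients $\Phi(\mathbf 1_{\mathcal S})$. It sends the result, which is a share of the total mask $N^*\triangleq N(\mathbf 1_{\mathcal S})$. Each relay forwards $V_0$ of the shares it receives.

*Rate and correctness.* The rates are $\mathbf R^0$. The server obtains at least $U_0V_0$ shares and recovers $N^*$. It then computes
$$\sum_{i\in\mathcal S}W_i=\sum_{u\in\mathcal U^{(1)}}Y_u^{(1)}-N^*. \tag{6}$$

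*Security.* Fix the surviving sets, so that $\sigma$ is constant. Extend $\mathcal T$ to a set of exactly $T$ users, and let $\Theta$ be all the shares that these users hold. Then $\Theta$ is independent of the inputs and the $K_r$ jointly. All second-round messages are functions of $(N^*,\Theta)$, and $Z_{\mathcal T}$ is a function of $(N_{\mathcal T},\Theta)$.

**Relay security.** We have $|\mathcal S\setminus\mathcal M_u|\ge(U_0-1)V_0>T$. So $\mathbf 1_{\mathcal S}$ and the $e_i$ with $i\in\mathcal M_u\cup\mathcal T$ are linearly independent. Every vector in their span is simple on each cluster other than $u$. By Lemma 2,
$$\Psi=\big((W_i+N_i)_{i\in\mathcal M_u\setminus\mathcal T},\ N_{\mathcal T},\ N^*,\ \Theta\big)$$
is independent of $W$. The relay's view and $Z_{\mathcal T}$ are functions of $(\Psi,W_{\mathcal T})$. They are therefore jointly independent of $W$ given $W_{\mathcal T}$, and (2) follows from the chain rule.

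**Server security.** Consider the $e_i$ with $i\in\mathcal T$, together with the indicators of those sets $\mathcal V_u^{(1)}\setminus\mathcal T$, $u\in[U]$, that are nonempty. These vectors have disjoint supports, and every vector in their span is simple on each cluster. By Lemma 2,
$$\Psi'=\Big(\Big(\sum_{i\in\mathcal V_u^{(1)}\setminus\mathcal T}(W_i+N_i)\Big)_{u\in[U]},\ N_{\mathcal T},\ \Theta\Big)$$
is independent of $W$. The first-round relay messages are functions of $(\Psi',W_{\mathcal T})$. By (6), they and the desired sum determine $N^*$. So the server's view and $Z_{\mathcal T}$ are functions of $\Psi'$, $W_{\mathcal T}$ and the desired sum. This gives (3) and proves Theorem 1(a).

### C. General Scheme for Arbitrary $p$

Let $T<V_0$. Part 3 of Lemma 1 is no longer available, so we protect each cluster sum with an additional independent uniform mask $J_u\in\mathbb F_q^L$. The dealer shares $J_u$ twice, independently: by a $(V_0,T)$ sharing within cluster $u$, and by a $(U_0V_0,T)$ sharing among all users.

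Each user appends its within-cluster share to its first message. Relay $u$ recovers $J_u$ and sends
$$Y_u^{(1)}=J_u+\sum_{i\in\mathcal V_u^{(1)}}(W_i+N_i).$$
The signal is unchanged. The second round delivers shares of
$$N^*=N(\mathbf 1_{\mathcal S})+\sum_{u\in\mathcal U^{(1)}}J_u .$$
The rates are $\mathbf R^+$, and (6) still holds.

*Security.* Define $\Theta$ from the global shares as before. Add to it $T$ within-cluster shares of each $J_u$, including those of the colluders. Then $\Theta$ is independent of the inputs, the $K_r$ and the $J_u$ jointly.

For Relay $u$, the sparse case of Lemma 2 shows that the $N_i$ with $i\in\mathcal M_u\cup\mathcal T$ are independent and uniform. Since $U_0\ge2$, the mask $N^*$ contains some $J_j$ with $j\ne u$. Hence $(\Psi,J_u)$ is independent of $W$. Together with $W_{\mathcal T}$, it determines the relay's view and $Z_{\mathcal T}$, so (2) holds.

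For the server, the masks $J_u$ make $(Y^{(1)}_{[U]},N_{\mathcal T},\Theta)$ independent of $W$. Together with the desired sum, this tuple determines the server's view and $Z_{\mathcal T}$, so (3) holds. This proves Theorem 1(b).

## V. Converse Proof of Theorem 1

A general scheme need not use additive masks, so it comes with no frame. We build one from the uncertainty about the inputs that remains after the first round.

Fix a scheme that satisfies the hypotheses of Theorem 1(c). Let $X$ denote the first-round messages of all users.

### A. Uncertainty After the First Round

**Lemma 3.** There is a value $x$ of $X$ such that, for every $u$,
$$H(W_{\mathcal M_u}\mid X=x)\ge(1-U^2\varepsilon)V\Lambda .$$

*Proof.* Suppose the only dropout is User $i$, in the second round. Everything the server receives is a function of $X_i^{(1)}$, $Z$ and the other users' inputs. By (1), these determine $W_i$. The other inputs are independent of $(W_i,Z)$, so
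$$H(W_i\mid X_i^{(1)},Z)=0. \tag{7}$$

Write $X_u$ and $X_{-u}$ for the first-round messages inside and outside cluster $u$. By (2) with $\mathcal T=\emptyset$, we have $I(W_{\mathcal M_u};X_u)=0$. Since $X_u$ is a function of $(W_{\mathcal M_u},Z)$,
$$I(W_{\mathcal M_u};X)=I(W_{\mathcal M_u};X_{-u}\mid X_u)\le H(X_{-u})-H(X_{-u}\mid W_{\mathcal M_u},Z).$$
The first entropy is at most $(U-1)V(1+\varepsilon)\Lambda$. By (7), the second is at least $(U-1)V\Lambda$.

It follows that the nonnegative quantities $V\Lambda-H(W_{\mathcal M_u}\mid X=x)$, $u\in[U]$, have a sum whose average over $x$ is at most $U^2\varepsilon V\Lambda$. Choose $x$ at which the sum is at most its average. ∎

Fix this $x$. For a subspace $E\subseteq\mathbb F_p^{UV}$, define
$$\rho(E)=\frac1\Lambda\,H\Big(\Big(\sum_iy_iW_i\Big)_{y\in E}\ \Big|\ X=x\Big).$$
The function $\rho$ is monotone, and $\rho(E+E')\le\rho(E)+\rho(E')$.

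Let $E_u$ consist of the vectors of $E$ supported on $\mathcal M_u$. Extending a basis of $E_u$ to a basis of $\mathbb F_p^{\mathcal M_u}$ shows that
$$H(W_{\mathcal M_u}\mid X=x)\le\big(\rho(E_u)+V-\dim E_u\big)\Lambda .$$
Lemma 3 therefore gives
$$\dim E_u\le\rho(E)+U^2\varepsilon V. \tag{8}$$

### B. Survivor Sets That Share a Signal

From now on, consider only survivor sets with $\mathcal U^{(1)}=[U]$. Given $X=x$, the signal is a function of $\mathcal S$. For each signal value $s$, let $F_s$ be the span of the vectors $\mathbf 1_{\mathcal S}$ whose signal is $s$.

Given $X=x$, the $UV$ messages $\varphi_i(W_i,Z_i,s)$ determine what the server receives for *every* such $\mathcal S$. By (1), they determine all the corresponding sums. Hence
$$\rho(F_s)\le UVR_X^{(2)}\le UV\varepsilon^2/\log p. \tag{9}$$

A subspace with small $\rho$ can still have large dimension. The next lemma removes this excess for all signals at once.

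**Lemma 4.** There is a subspace $E$ with $\rho(E)\le U^2\varepsilon V$ such that the image of every $F_s$ in $\mathbb F_p^{UV}/E$ has at most $2^{\varepsilon V}$ elements.

*Proof.* Start with $E=\{0\}$. While some $F_s$ satisfies
$$\dim(E+F_s)-\dim E>\varepsilon V/\log p,$$
replace $E$ by $E+F_s$. The dimension never exceeds $UV$, so there are at most $U\log p/\varepsilon$ steps. By (9) and subadditivity, the final $E$ has $\rho(E)\le U^2\varepsilon V$. The stopping condition gives the bound on the images. ∎

### C. Construction of a Frame

Take $E$ from Lemma 4, and let $\bar e_{u,v}$ be the image of $e_{u,v}$ in the quotient. The vectors $\mathbf 1_{\mathcal S}$ have at most $2^{B+\varepsilon V}$ distinct images. The complements of the sets $\mathcal S$ are exactly the sets with at most $D$ users in each cluster. So the sumset (4) of the family $(\bar e_{u,v})$ has at most $2^{B+\varepsilon V}$ elements.

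By (8), the images of each cluster span a space of dimension at least $V-2U^2\varepsilon V$. Keep a maximal independent subfamily in each cluster. Replace the remaining vectors, at most $2U^3\varepsilon V$ in total, by new independent vectors in a larger space. The result is a frame.

Each element of its sumset is an element of the old sumset plus a subset sum of the new vectors. Therefore
$$\Omega_p\le2^{B+\varepsilon V}\cdot2^{2U^3\varepsilon V}.$$
This proves Theorem 1(c). ∎

## VI. Proof of Theorem 2

By (5), it suffices to estimate $\log\Omega_p$.

### A. Upper Bounds

Let $g_{u,v}$ be the $v$th unit vector of $\mathbb F_p^V$ for every $u$. This gives $\Omega_p\le p^V$. For $p=2$, the sumset is the Hamming ball of radius $UD$. These two observations give the upper bounds in (c) and (b).

In general, each element of this sumset is the reduction of a vector in $\{0,\dots,U\}^V$ with coordinate sum at most $UD$. Choose such a vector uniformly. By subadditivity and concavity, its entropy is at most $V$ times the entropy of its value at a uniformly random coordinate. That value has mean at most $UD/V$. Hence
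$$\log\Omega_p\le Vh_U(D/V)=Vh_U(\delta)+o(V).$$

For $\delta\ge1/2$, we have $h_U(\delta)=\log(U+1)$. For every $\delta$, comparison with the geometric distribution gives $h_U(\delta)\le\log\big(e(1+U\delta)\big)$. This proves the upper bounds in (a) and the claim about the gap.

### B. Lower Bound for $p>V$

The main step couples a bit of prescribed mean to a random variable so that their sum has large entropy.

**Lemma 5.** Let $\xi$ be a random element of $\mathbb F_p$, and let $\theta\in(0,1)$ and $a\in(0,1]$. There is a random bit $c$, jointly distributed with $\xi$, such that $\Pr(c=1)=(\theta a+1-\theta)/2$ and
$$H(\xi+c)\ge\theta H(\xi)+h(\theta)+(1-\theta)\log a-h(1/p).$$

*Proof.* After translating $\xi$, we may assume that $\Pr(\xi=p-1)\le1/p$. Regard $\xi$ as an integer in $\{0,\dots,p-1\}$. Put
$$f_k=\Pr(\xi=k),\qquad P_k=\Pr(\xi\le k),\qquad m_k=\frac{P_{k-1}+P_k}2 .$$
Sums below run over those $k$ with $f_k>0$. Define $c$ by
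$$\pi_k\triangleq\Pr(c=1\mid\xi=k)=\theta am_k+\frac{1-\theta}2 .$$
Since $\sum_kf_km_k=\frac12\sum_k(P_k^2-P_{k-1}^2)=\frac12$, the mean of $c$ is as stated.

Let $\zeta=\xi+c$ over the integers. Then $H(\zeta)=H(\xi)+H(c\mid\xi)-H(c\mid\zeta)$. Bound $H(c\mid\zeta)$ by the cross-entropy with the law that gives $c=1$ probability $aP_{\zeta-1}$. This yields
$$H(\zeta)\ge H(\xi)+\sum_kf_k\Big[\pi_k\log\frac{aP_k}{\pi_k}+(1-\pi_k)\log\frac{1-aP_{k-1}}{1-\pi_k}\Big]. \tag{10}$$

Put $r_k=1/(1+af_k)$ and $\gamma_k=r_kaP_k$. The bracket in (10) equals $\log(1+af_k)-\mathrm{KL}(\pi_k\|\gamma_k)$, where $\mathrm{KL}$ is the binary relative entropy. Moreover,
$$\gamma_k=r_kam_k+\frac{1-r_k}2 .$$
So $\pi_k$ and $\gamma_k$ are the output probabilities of one binary channel under the input probabilities $\theta$ and $r_k$. By data processing,
$$\mathrm{KL}(\pi_k\|\gamma_k)\le\mathrm{KL}(\theta\|r_k)=\log(1+af_k)-h(\theta)-(1-\theta)\log(af_k).$$
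The bracket is therefore at least $h(\theta)+(1-\theta)\log(af_k)$. Substituting into (10),
$$H(\zeta)\ge\theta H(\xi)+h(\theta)+(1-\theta)\log a .$$

Finally, $\zeta$ is determined by its residue modulo $p$ and the indicator of $\{\zeta=p\}$. This event has probability at most $1/p$, so reducing modulo $p$ loses at most $h(1/p)$. ∎

**Lemma 6.** For every frame and every $a\in(0,1]$, there are random bits $c_{u,v}$ with the following properties. For each $u$, the bits $c_{u,1},\dots,c_{u,V}$ are i.i.d. with mean at most $a/(1+a)$. Moreover,
$$H\Big(\sum_{u,v}c_{u,v}g_{u,v}\Big)\ge V\log(1+aU)-UVh(1/p).$$

*Proof.* We add one cluster at a time. Let $\xi$ be the sum over the first $u-1$ clusters, and put $w=1+a(u-1)$. Assume inductively that
$$H(\xi)\ge V\log w-(u-1)Vh(1/p).$$
This is trivial for $u=1$. Set $\theta=w/(w+a)$. Since $w\ge1\ge a$, the mean in Lemma 5 is
$$\frac{a(w+1)}{2(w+a)}\le\frac a{1+a}.$$

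Write $\xi=\xi_0+\sum_v\xi_vg_{u,v}$, where $\xi_0$ lies in a fixed complement of the span of $g_{u,1},\dots,g_{u,V}$. Let $\xi_{<v}=(\xi_0,\dots,\xi_{v-1})$. For each $v$, apply Lemma 5 to the conditional law of $\xi_v$ given $\xi_{<v}$. Draw $c_{u,v}$ accordingly, from $(\xi_{<v},\xi_v)$ and fresh randomness.

Given $\xi_{<v}$, the bits $c_{u,j}$ with $j<v$ are independent of $(\xi_v,c_{u,v})$. The conditional mean of $c_{u,v}$ is the same for every value of $\xi_{<v}$. Hence the $V$ bits are i.i.d.

Apply the chain rule to the new sum, and condition its $v$th coordinate further on $\xi_{<v}$ and the bits $c_{u,j}$ with $j<v$. This gives
$$\begin{aligned}
H\Big(\xi+\sum_vc_{u,v}g_{u,v}\Big)&\ge H(\xi_0)+\sum_vH(\xi_v+c_{u,v}\mid\xi_{<v})\\
&\ge\theta H(\xi)+V\big[h(\theta)+(1-\theta)\log a-h(1/p)\big].
\end{aligned}$$
Our choice of $\theta$ satisfies $\theta\log w+h(\theta)+(1-\theta)\log a=\log(w+a)$. This completes the induction. ∎

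Now fix $a\in(0,1]$ with $a/(1+a)<\delta$, and apply Lemma 6 to a frame that attains $\Omega_p$. By the law of large numbers, with probability $1-o(1)$ every cluster has at most $D$ bits equal to one. In that event the random sum lies in (4). In any event it takes at most $2^{UV}$ values. Its entropy is thus at most $1+\log\Omega_p+o(V)$.

Since $p>V$, we have $h(1/p)\to0$. Hence
$$\log\Omega_p\ge V\log(1+aU)-o(V).$$
Letting $a$ increase to $\min\{1,\delta/(1-\delta)\}$ proves the lower bounds in Theorem 2(a).

### C. Lower Bound for $p=2$

Let $\beta(r)=\sum_{j\le r}\binom Vj$. We use Harper's theorem [15]: *if a subset of $\mathbb F_2^V$ has at least $\beta(r)$ elements, then at least $\beta(r+D)$ points lie within Hamming distance $D$ of it.*

The sequence $\beta$ consists of partial sums of a log-concave sequence, so it is log-concave. Thus $\beta(r+D)/\beta(r)$ is nonincreasing in $r$. Also $\beta(r+1)\le(V+1)\beta(r)$.

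Fix a frame, and let $\mathcal B_u$ be the set of sums of at most $D$ of the vectors $g_{u,v}$. We claim that every set $\mathcal A$ with $|\mathcal A|\le\beta(r)$ satisfies
$$|\mathcal A+\mathcal B_u|\ge\frac{|\mathcal A|}{V+1}\cdot\frac{\beta(r+D)}{\beta(r)}. \tag{11}$$
Both sides are additive over the cosets of the span of $g_{u,1},\dots,g_{u,V}$. We may therefore assume that $\mathcal A$ is nonempty and lies in one coset, which we identify with $\mathbb F_2^V$. Let $r'\le r$ be largest with $\beta(r')\le|\mathcal A|$. Then $|\mathcal A|\le(V+1)\beta(r')$, and Harper's theorem gives $|\mathcal A+\mathcal B_u|\ge\beta(r'+D)$. Monotonicity of the ratio yields (11).

Start from $\{0\}$ and apply (11) with $r=(u-1)D$ for $u=1,\dots,U$. Whenever the current set has more than $\beta(r)$ elements, first pass to a subset of that size. We obtain
$$\Omega_2\ge\frac{\beta(UD)}{(V+1)^U}=2^{Vh(\min\{U\delta,1/2\})-o(V)}.$$
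This proves Theorem 2(b).

### D. Lower Bound for Fixed $p$

We use Keevash's theorem [16]: *for every prime $p$, the subset sums of the multiset union of any $2(p-1)$ bases of $\mathbb F_p^k$ cover $\mathbb F_p^k$.*

Fix a frame. Put $r=\lceil1/\delta\rceil$ and $n=\min\{V,rD\}=V-o(V)$. Form $2(p-1)$ disjoint groups of $r$ clusters. In each group, greedily choose $n$ independent frame vectors, with at most $D$ from any cluster. This is possible because each cluster spans a space of dimension $V$. Every subset sum of the chosen vectors lies in (4).

Take a uniformly random linear map from the ambient space to $\mathbb F_p^{n-2}$. For a given group, the images of its $n$ vectors fail to span with probability less than $p^{-2}$. Since $2(p-1)<p^2$, some map makes the images of every group span. By Keevash's theorem, this map sends (4) onto $\mathbb F_p^{n-2}$. Hence $\Omega_p\ge p^{n-2}$, which proves Theorem 2(c). ∎

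## VII. Conclusion

Users in hierarchical secure aggregation do not need the list of survivors. In the large-cluster regime, and at the rates considered here, the shortest broadcast is governed by the smallest sumset of $U$ Hamming balls. Its leading term grows at most logarithmically with the number of relays and depends on the characteristic of the field.

Three cases remain open. For $p>V$ and $\delta<1/2$, we do not know whether using the same basis in every cluster is optimal, which would make $h_U(\delta)$ the exact coefficient. For fixed odd $p$ and few relays, (5) holds but we have not evaluated $\Omega_p$. Finally, for $p\le V$ our scheme uses a first-round user rate slightly above one, and we have not determined the signaling cost at rate exactly one.
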